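\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pto}{\stackrel{p}{\to}}

\begin{document}

\title{The Cheap Bootstrap Is Valid Whenever the Bootstrap Is Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lam's Cheap Bootstrap gives an asymptotically exact confidence interval from any fixed number $B\geq1$ of resamples, provided that the estimation error and its resampled version share a centered normal limit. We replace this hypothesis by bootstrap consistency alone. For an arbitrary non-degenerate real estimator on i.i.d.\ data, with no rate, limit law or smoothness assumed, Lam's interval is asymptotically valid for every $B\geq1$ at all confidence levels from $91.7\%$ up, and a recentered interval is asymptotically exact for every $B\geq2$ at all levels. Previous guarantees under consistency alone need at least $19$ resamples at the $95\%$ level. The main step is a general converse to the bootstrap central limit theorem: if the nonparametric bootstrap is consistent for an estimator, then that estimator is asymptotically normal.
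\end{abstract}

\section{Introduction}
Each bootstrap replication costs one evaluation of the estimator, and for a large model only a few evaluations may be affordable. \citet{lam} showed that a few are enough. His Cheap Bootstrap divides the estimation error by the root mean square of $B$ resample errors and calibrates the ratio with Student's $t_B$ distribution. His main theorem states that the resulting interval has asymptotically exact coverage for every $B\geq1$.

That theorem assumes more than conventional bootstrap intervals do. A quantile-based interval works when the bootstrap is consistent, meaning that the resampling distribution is close to the sampling distribution, whatever their shape. The Student calibration also needs this shape to be normal and centered at zero. Both requirements are difficult to verify for a complicated estimator, which is often the reason for resampling in the first place. Without them, the available guarantees for fixed $B$ use order statistics and need $B\geq1/\alpha-1$ at level $1-\alpha$ \citep{hall86,paul}. It therefore appears that the saving from $19$ resamples to one is paid for with a stronger assumption.

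We show that it is not. Under bootstrap consistency alone, Lam's interval has asymptotic coverage at least $1-\alpha$ as soon as its critical value $t$ satisfies $t^2\geq3B/(B+2)$. This holds for every $B$ when $\alpha\leq0.083$, and the threshold is sharp. If the estimator is asymptotically median-unbiased, the interval is exact at all levels, which contains Lam's theorem as a special case. If it is not, a recentered interval is exact with two resamples.

The reason is that consistency is much more restrictive than it looks. We prove that it forces asymptotic normality, for any measurable estimator, even when the estimator, the sample space and the data distribution change with the sample size. The proof uses only that a resample is drawn symmetrically and misses a fixed fraction of the observations. Because of this, the resampling distribution depends analytically on the probabilities with which observations are retained. Consistency says that perturbing the data can only translate this distribution. The two facts are compatible only if the estimator responds linearly to small perturbations, and normality follows by Stein's method. The normal law need not be centered, so we complete the argument with a sharp inequality showing that a bias reproduced by the bootstrap can only raise the coverage of Lam's interval.

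Two lines of earlier work are closely related. The first develops the Cheap Bootstrap, through finite-sample and high-dimensional error bounds \citep{lamliu}, optimality for a given budget \citep{helam}, subsampling \citep{ohlendorff} and higher-order accuracy \citep{hly}. All of it starts from a normal approximation. \citet{paul} avoid normality and are the closest to us in their assumptions; we compare with them in Section \ref{sec:compare}. The second line seeks necessary conditions for the bootstrap to work. That consistency requires normality is known for sample means \citep{gz,hall90}, for linear statistics of triangular arrays \citep{mammen}, and for directionally differentiable functions of an asymptotically Gaussian estimator \citep{dumbgen,fs}. \citet{beran} characterizes consistency in locally asymptotically normal parametric models, and \citet{as} describe the bootstrap limit for estimators that satisfy stability conditions. Each of these results restricts the estimator or the model. To our knowledge the unrestricted statement is new.

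Section \ref{sec:basic} states the results. Section \ref{sec:theory} derives them from three propositions and shows that they are sharp. Section \ref{sec:sub} treats subsampling, and Section \ref{sec:discussion} lists what remains open. The Appendix proves the propositions and records the published results that we use.

\section{Cheap Bootstrap Intervals under Consistency Alone}\label{sec:basic}
Let $X_1,\ldots,X_n$ be i.i.d.\ with law $P$ on a standard Borel space $\mathcal X$. We estimate a real target $\psi$ by $\hat\psi_n=T_n(X_1,\ldots,X_n)$, where $T_n$ is any measurable function. Plug-in estimators are the main example. The objects $\mathcal X$, $P$ and $\psi$ may depend on $n$.

For $b=1,\ldots,B$, independently, draw $n$ observations with replacement from the data and apply $T_n$ to obtain $\psi_n^{*b}$. Put
$$\Delta_0=\hat\psi_n-\psi,\qquad\Delta_b=\psi_n^{*b}-\hat\psi_n\quad(b=1,\ldots,B).$$
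The number $B$ and the level $\alpha\in(0,1)$ are fixed, and $t_{B,q}$ is the $q$-quantile of $t_B$. The interval of \citet{lam} is
\begin{equation}
\mathcal I=\left[\hat\psi_n\pm t_{B,1-\alpha/2}\,S\right],\qquad S^2=\frac1B\sum_{b=1}^B\Delta_b^2.\label{I}
\end{equation}
For $B\geq2$ we also use the recentered interval
\begin{equation}
\mathcal J=\left[\hat\psi_n-\bar\Delta\pm t_{B-1,1-\alpha/2}\sqrt{1+\frac1B}\;\tilde S\right],\qquad\tilde S^2=\frac1{B-1}\sum_{b=1}^B(\Delta_b-\bar\Delta)^2,\label{J}
\end{equation}
where $\bar\Delta$ is the average of $\Delta_1,\ldots,\Delta_B$. It comes from the classical normal prediction interval for $\Delta_0$.

Let $G_n$ be the law of $\Delta_0$, and let $G_n^*$ be the conditional law of $\Delta_1$ given the data. Write $d_K$ for the Kolmogorov distance, the largest absolute difference between two distribution functions.

\begin{assumption}[Bootstrap consistency]\label{A}
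As $n\to\infty$, $d_K(G_n^*,G_n)\pto0$. Moreover, $\limsup_n\sup_xG_n(\{x\})<1$.
\end{assumption}

The second part excludes estimators that, along a subsequence, equal a constant with probability tending to one. Lam's Assumption 1 asks that $\sqrt n\Delta_0\Rightarrow N(0,\sigma^2)$ with $\sigma>0$, and that $\sqrt n\Delta_1$ have the same limit conditionally in probability. It implies Assumption \ref{A} by P\'olya's theorem. Below, $\mathbb P$ accounts for both the data and the resampling.

\begin{theorem}[Coverage under consistency alone]\label{main}
Suppose Assumption \ref{A} holds.
\begin{enumerate}
\item For every $B\geq2$ and every $\alpha$, $\mathbb P(\psi\in\mathcal J)\to1-\alpha$.
\item For every $B\geq1$ and every $\alpha$ such that
\begin{equation}
t_{B,1-\alpha/2}^2\geq\frac{3B}{B+2},\label{threshold}
\end{equation}
we have $\liminf_n\mathbb P(\psi\in\mathcal I)\geq1-\alpha$.
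\item If $\mathbb P(\hat\psi_n\leq\psi)\to1/2$, then $\mathbb P(\psi\in\mathcal I)\to1-\alpha$ for every $B\geq1$ and every $\alpha$. Conversely, if $\mathbb P(\psi\in\mathcal I)\to1-\alpha$ for one pair $(B,\alpha)$ at which \eqref{threshold} is strict, then $\mathbb P(\hat\psi_n\leq\psi)\to1/2$.
\end{enumerate}
\end{theorem}

Upper Student quantiles exceed the normal ones, so \eqref{threshold} holds for all $B$ when $\alpha\leq\mathbb P(|N(0,1)|>\sqrt3)=0.083\ldots$. For $B=1$ it holds whenever $\alpha\leq1/2$. Part 3 contains Theorem 1 of \citet{lam}. All three parts rest on the following result.

\begin{theorem}[Consistency forces normality]\label{normal}
Under Assumption \ref{A}, there are constants $\mu_n\in\mathbb R$ and $\sigma_n>0$ such that $d_K\big(G_n,N(\mu_n,\sigma_n^2)\big)\to0$.
\end{theorem}

\subsection{Comparisons with Existing Guarantees}\label{sec:compare}
Table \ref{table} lists the number of resamples that each guarantee needs. An interval whose limits are order statistics of the resample errors cannot reach level $1-\alpha$ with fewer than $1/\alpha-1$ resamples, since $|\Delta_0|$ is the largest of $|\Delta_0|,\ldots,|\Delta_B|$ with limiting probability $1/(B+1)$. Theorem \ref{main} removes this dependence on $\alpha$. In other respects the results of \citet{paul} are broader than ours: they include finite-sample bounds and apply to other roots, such as norms of high-dimensional errors.

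\begin{table}[ht]
\centering\small
\caption{Smallest number of resamples for a two-sided $95\%$ interval.}\label{table}
\begin{tabular}{lllc}
Result & Assumption & Limiting coverage & $B$\\\hline
\citet{lam} & consistency, centered normal limit & exact & 1\\
\citet{paul}, root $\Delta_0$ & consistency, continuity & exact & 39\\
\citet{paul}, root $|\Delta_0|$ & consistency, continuity & exact & 19\\
Theorem \ref{main}, interval $\mathcal J$ & consistency & exact & 2\\
Theorem \ref{main}, interval $\mathcal I$ & consistency & at least nominal & 1
\end{tabular}
\end{table}

\subsection{A Basic Example with Bias}\label{sec:example}
The ratio $\mu_n/\sigma_n$ in Theorem \ref{normal} need not vanish. For instance, \citet{cj} show that the bootstrap reproduces the first-order bias of certain kernel-based semiparametric estimators. Here is an elementary example, which we use later for sharpness.

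Let $P=N(0,1)$ and $\delta\in\mathbb R$. For a law $Q$ with a finite mean, put $s_k(Q)=\sum_xQ(\{x\})^k$ and
$$\psi(Q)=\int x\,dQ+\delta\left(c_2\,s_2(Q)^{1/2}+c_3\,s_3(Q)^{1/4}\right),$$
where $c_2+c_3=1$ and $2^{1/2}c_2+5^{1/4}c_3=2$. Then $\psi(P)=0$. At the empirical law, $ns_2=n^2s_3=1$. At the empirical law of a resample, $ns_2\pto2$ and $n^2s_3\pto5$, the second and third moments of the Poisson law with mean one. For the plug-in estimator, therefore, $\sqrt n\Delta_0\Rightarrow N(\delta,1)$, and $\sqrt n\Delta_1$ has the same conditional limit. Assumption \ref{A} holds for every $\delta$, whereas Lam's assumption holds only for $\delta=0$.

\section{Theory}\label{sec:theory}
We treat in turn normality (Section \ref{sec:normal}), coverage (Section \ref{sec:coverage}), and sharpness and width (Section \ref{sec:sharp}).

\subsection{Asymptotic Normality}\label{sec:normal}
We need only the following property of the resampling scheme.

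\begin{assumption}[Incomplete resampling]\label{R}
The resample is $(X_{I_1},\ldots,X_{I_m})$, where $m=m_n$ and the index vector $(I_1,\ldots,I_m)$ is independent of the data. Its law is unchanged when a permutation of $\{1,\ldots,n\}$ is applied to all its entries. For some $\rho_0\in(0,1)$, the number $D$ of distinct indices satisfies $\mathbb P(D\leq\rho_0n)\to1$.
\end{assumption}

The ordinary bootstrap satisfies this with $\rho_0=2/3$, because $D/n\pto1-e^{-1}$. Fix $\rho\in(\rho_0,1)$ and put $\gamma=(1-\rho)/6$. In the next two propositions, $Z_n$ is any real measurable function of the data, $Y_n$ is any real measurable function of the resample, and $K_n$ is the conditional law of $Y_n-Z_n$ given the data. We call a law $F$ \emph{light-tailed} if $\int e^{\tau y}F(dy)<\infty$ for every real $\tau$.

\begin{proposition}[Tightness and light tails]\label{tails}
Suppose Assumption \ref{R} holds and $\mathbb P\big(K_n([-R,R])\geq1-\gamma\big)\to1$ for some $R>0$. Then $Z_n$, centered at a median, is tight, and all its subsequential limit laws are light-tailed.
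\end{proposition}

\begin{proposition}[Normality from a light-tailed resampling limit]\label{rigid}
Suppose Assumption \ref{R} holds, $K_n\Rightarrow F$ in probability for a non-random light-tailed law $F$, and $Z_n\Rightarrow F_0$. Then $F_0$ is a normal law or a point mass.
\end{proposition}

The proofs are in Appendix \ref{app:normal}. The first proposition draws a conclusion about the tails of the sampling law, and the second makes an assumption about the tails of the resampling law. Consistency identifies the two laws and so lets us apply one proposition after the other.

\begin{proof}[Proof of Theorem \ref{normal}]
Let $[b_n-R_n,b_n+R_n]$ be a shortest closed interval of $G_n$-mass at least $1-\gamma/2$. For a scale $s_n>0$, put
$$Z_n=s_n(\hat\psi_n-\psi-b_n),\qquad Y_n=s_n(\psi_n^{*1}-\psi-2b_n).$$
Then $Y_n-Z_n=s_n(\Delta_1-b_n)$, so the Kolmogorov distance between $K_n$ and the law of $Z_n$ tends to zero in probability. If $s_nR_n\leq1$, Proposition \ref{tails} applies with $R=1$. The medians of $Z_n$ then lie in $[-1,1]$, so $Z_n$ is tight and its subsequential limits are light-tailed.

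Suppose $R_n=0$ along a subsequence. There we may take $s_n$ so large that $\mathbb P(0<|Z_n|\leq n)\leq1/n$. Tightness gives $\mathbb P(Z_n=0)\to1$, contrary to Assumption \ref{A}. Hence $R_n>0$ for large $n$, and we take $s_n=1/R_n$.

Every subsequence has a further subsequence along which $Z_n\Rightarrow F$ for a light-tailed $F$. Along it, $K_n\Rightarrow F$ in probability, so $F$ is normal or a point mass by Proposition \ref{rigid}. If it were a point mass, intervals of length $R_n$ would have $G_n$-mass tending to one, contradicting the choice of $R_n$. Thus $F$ is a non-degenerate normal law. By P\'olya's theorem, $\inf_{\mu\in\mathbb R,\sigma>0}d_K(G_n,N(\mu,\sigma^2))\to0$ along the further subsequence, and hence along the whole sequence.
\end{proof}

Consistency is often formulated through weak convergence instead. The propositions cover that formulation too, including vector estimators.

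\begin{corollary}[Common limit laws are Gaussian]\label{weak}
Let $\hat\psi_n$ take values in $\mathbb R^d$ with $d$ fixed. Suppose that, for some $r_n>0$ and some law $F$, $r_n\Delta_0\Rightarrow F$ and $r_n\Delta_1\Rightarrow F$ conditionally in probability. Then $F$ is Gaussian, possibly degenerate. If $d=1$ and $F$ is not a point mass, Assumption \ref{A} holds.
\end{corollary}

\begin{proof}
For $v\in\mathbb R^d$, take $Z_n=r_nv^\top(\hat\psi_n-\psi)$ and $Y_n=r_nv^\top(\psi_n^{*1}-\psi)$. Proposition \ref{tails}, with $R$ large, shows that the projection of $F$ on $v$ is light-tailed. Proposition \ref{rigid} then shows that it is normal or a point mass. The last claim follows from P\'olya's theorem.
\end{proof}

\subsection{Asymptotic Exactness and Validity}\label{sec:coverage}
It remains to control the effect of the bias. For $t>0$ and i.i.d.\ standard normal $N_0,\ldots,N_B$, define
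$$c_{B,t}(\delta)=\mathbb P\left((N_0+\delta)^2\leq\frac{t^2}B\sum_{b=1}^B(N_b+\delta)^2\right).$$
This function is even and continuous, and $c_{B,t}(0)=\mathbb P(|t_B|\leq t)$.

\begin{proposition}[Effect of a common bias]\label{bias}
If $t^2\geq3B/(B+2)$, then $c_{B,t}$ is nondecreasing on $[0,\infty)$, and it is strictly increasing there if $t^2>3B/(B+2)$. If $t^2<3B/(B+2)$, then $c_{B,t}(\delta)<c_{B,t}(0)$ for all sufficiently small $\delta>0$.
\end{proposition}

The proof is in Appendix \ref{app:bias}.

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Phi_n=N(\mu_n,\sigma_n^2)$ be given by Theorem \ref{normal}, and put $\delta_n=\mu_n/\sigma_n$. Each of the events $\{\psi\in\mathcal I\}$ and $\{\psi\in\mathcal J\}$ is a quadratic inequality in $(\Delta_0,\ldots,\Delta_B)$. With all variables but one fixed, its solution set is an interval or the complement of an interval. The masses that two laws give to such a set differ by at most twice their Kolmogorov distance.

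As in Proposition 1 of \citet{lam}, we use that $\Delta_1,\ldots,\Delta_B$ are i.i.d.\ given the data. Replace them one at a time by independent draws from $\Phi_n$, and then replace $\Delta_0$ in the same way. The coverage probability changes by at most
$$2B\,E\,d_K(G_n^*,\Phi_n)+2\,d_K(G_n,\Phi_n)\to0.$$

For i.i.d.\ normal variables, $(\Delta_0-\bar\Delta)/(\tilde S\sqrt{1+1/B})$ has the $t_{B-1}$ law, whatever their mean and variance. This proves part 1. For $\mathcal I$ we obtain
\begin{equation}
\mathbb P(\psi\in\mathcal I)=c_{B,t}(\delta_n)+o(1),\qquad t=t_{B,1-\alpha/2},\label{coverage}
\end{equation}
and part 2 follows from Proposition \ref{bias}. Finally, $\mathbb P(\hat\psi_n\leq\psi)=\mathbb P(N_0\leq-\delta_n)+o(1)$, which tends to $1/2$ if and only if $\delta_n\to0$. Part 3 follows from \eqref{coverage}, by continuity of $c_{B,t}$ in one direction and strict monotonicity in the other.
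\end{proof}

The same proof gives exactness of the one-sided versions of $\mathcal J$.

\subsection{Sharpness and Interval Width}\label{sec:sharp}
Neither restriction in parts 1 and 2 of Theorem \ref{main} can be removed. Call a closed interval computed from $(\hat\psi_n,\psi_n^{*1})$ \emph{equivariant} if its endpoints are fixed functions of this pair that commute with all maps $x\mapsto a+cx$, $c>0$.

\begin{theorem}[Sharpness]\label{sharp}
If \eqref{threshold} fails, there is a model satisfying Assumption \ref{A} in which $\lim_n\mathbb P(\psi\in\mathcal I)<1-\alpha$. If $B=1$ and $\alpha\neq1/2$, no equivariant interval has limiting coverage $1-\alpha$ in all models satisfying Assumption \ref{A}.
\end{theorem}

\begin{proof}
Use the example of Section \ref{sec:example}. The first claim follows from \eqref{coverage} and Proposition \ref{bias} with $\delta$ small. For the second, an equivariant interval equals $[\hat\psi_n-k_2\Delta_1,\hat\psi_n-k_1\Delta_1]$ on $\{\Delta_1>0\}$, for constants $k_1\leq k_2$. Its limiting coverage differs from
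$$\mathbb P\left(k_1\leq\frac{N_0+\delta}{N_1+\delta}\leq k_2\right)$$
by at most $\mathbb P(N_1\leq-\delta)$. As $\delta\to\infty$, the ratio tends to $1$ and lies on either side of $1$ with limiting probability $1/2$. The displayed probability therefore tends to $0$, $1/2$ or $1$, none of which is $1-\alpha$.
\end{proof}

Recentering has a moderate cost in width. By Theorem \ref{normal}, the half-width of $\mathcal J$ divided by $\sigma_n$ converges in law to
$$t_{B-1,1-\alpha/2}\sqrt{1+\frac1B}\,\sqrt{\frac{\chi^2_{B-1}}{B-1}}.$$
At the $95\%$ level this limit has mean $12.42$, $4.40$, $2.86$ and $2.31$ for $B=2,3,5,10$. The values for $\mathcal I$ in the absence of bias are $3.81$, $2.93$, $2.45$ and $2.17$ \citep[Table 2]{lam}. The width of $\mathcal J$ is of order $\sigma_n$ for any bias, while that of $\mathcal I$ is of order $\sigma_n+|\mu_n|$.

\section{Extension to Subsampling}\label{sec:sub}
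Assumption \ref{R} also holds for $m=O(n)$ draws with replacement and for $m\leq\rho_0n$ draws without replacement. Let $\psi_n^{*b}$ be a statistic computed from the $b$-th of $B$ independently drawn resamples, and redefine $\Delta_b=\kappa_n(\psi_n^{*b}-\hat\psi_n)$ for $b\geq1$. For root-$n$ estimators the usual factors are $\kappa_n=\sqrt{m/n}$ with replacement and $\kappa_n=\sqrt{m/(n-m)}$ without.

\begin{theorem}[Proportional subsampling]\label{sub}
Suppose Assumption \ref{R} holds and the constants $\kappa_n>0$ are bounded away from $0$ and $\infty$. Then Theorems \ref{main} and \ref{normal} hold with the redefined $\Delta_b$ in \eqref{I}, \eqref{J} and Assumption \ref{A}.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{normal}, take $Y_n=s_n(\psi_n^{*1}-\psi-b_n-b_n/\kappa_n)$, so that $Y_n-Z_n=s_n(\Delta_1-b_n)/\kappa_n$. Apply Proposition \ref{tails} with $R=\sup_n1/\kappa_n$. Along a subsequence on which $\kappa_n$ converges and $Z_n\Rightarrow F$, the limit of $K_n$ is a rescaling of $F$ and is light-tailed. Proposition \ref{rigid} applies, and the rest of both proofs is unchanged.
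\end{proof}

Some incompleteness is essential. The Bayesian bootstrap gives every observation a positive Dirichlet weight, and it can be consistent for any law $F$. To see this, let $P$ be uniform on $(0,1)$ and $\psi=0$. For a law $Q$ with $n\geq2$ atoms, let $U$ be the fractional part of the sum of the atoms, and let $U'$ be the $\mathrm{Beta}(1,n-1)$ distribution function evaluated at the weight of the leftmost atom. Define $\sqrt n\,\psi(Q)$ to be $F^{-1}(U)$ if the weights are equal, and $F^{-1}(U)+F^{-1}(U')$ otherwise. Then $\sqrt n\Delta_0$ has law $F$, and so does $\sqrt n\Delta_1$ given the data. If $F$ is spread evenly over many orders of magnitude, the coverage of $\mathcal I$ with $B=1$ is close to $1/2$.

\section{Discussion}\label{sec:discussion}
For a real estimator on i.i.d.\ data, the normality hypothesis behind the Cheap Bootstrap is a consequence of bootstrap consistency. The centering hypothesis is not, but it is unnecessary for validity at the $95\%$ level, and a second resample restores exactness without it. Three questions remain.
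\medskip

\noindent\emph{Rates: }Our proof uses compactness and gives no bound on the distance from $G_n$ to the normal family in terms of $E\,d_K(G_n^*,G_n)$. Explicit coverage errors still require structural assumptions such as those of \citet{lamliu}.
\medskip

\noindent\emph{Small subsamples: }When $m=o(n)$, the factor $\kappa_n$ typically vanishes, and subsampling is consistent for many non-normal limits \citep{prw}. Theorem \ref{sub} does not apply in this regime.
\medskip

\noindent\emph{Dependent data: }A block bootstrap also omits a fixed fraction of the data. We do not know whether its consistency forces normality.

\begin{thebibliography}{99}
\small
\bibitem[Austern and Syrgkanis(2020)]{as} Austern, M. and Syrgkanis, V. (2020) Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.
\bibitem[Beran(1997)]{beran} Beran, R. (1997) Diagnosing bootstrap success. \textit{Annals of the Institute of Statistical Mathematics}, \textbf{49}, 1--24.
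\bibitem[Cattaneo and Jansson(2018)]{cj} Cattaneo, M. D. and Jansson, M. (2018) Kernel-based semiparametric estimators: Small bandwidth asymptotics and bootstrap consistency. \textit{Econometrica}, \textbf{86}, 955--995.
\bibitem[Chatterjee(2009)]{chatterjee} Chatterjee, S. (2009) Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probability Theory and Related Fields}, \textbf{143}, 1--40.
\bibitem[Cram\'er(1936)]{cramer} Cram\'er, H. (1936) \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \textit{Mathematische Zeitschrift}, \textbf{41}, 405--414.
\bibitem[D\"umbgen(1993)]{dumbgen} D\"umbgen, L. (1993) On nondifferentiable functions and the bootstrap. \textit{Probability Theory and Related Fields}, \textbf{95}, 125--140.
\bibitem[Fang and Santos(2019)]{fs} Fang, Z. and Santos, A. (2019) Inference on directionally differentiable functions. \textit{Review of Economic Studies}, \textbf{86}, 377--412.
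\bibitem[Gin\'e and Zinn(1989)]{gz} Gin\'e, E. and Zinn, J. (1989) Necessary conditions for the bootstrap of the mean. \textit{Annals of Statistics}, \textbf{17}, 684--691.
\bibitem[Hall(1986)]{hall86} Hall, P. (1986) On the number of bootstrap simulations required to construct a confidence interval. \textit{Annals of Statistics}, \textbf{14}, 1453--1462.
\bibitem[Hall(1990)]{hall90} Hall, P. (1990) Asymptotic properties of the bootstrap for heavy-tailed distributions. \textit{Annals of Probability}, \textbf{18}, 1342--1360.
\bibitem[He and Lam(2024)]{helam} He, S. and Lam, H. (2024) Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.
\bibitem[He et al.(2026)]{hly} He, S., Lam, H. and Yan, Y. (2026) Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.
\bibitem[Lam(2022)]{lam} Lam, H. (2022) A cheap bootstrap method for fast inference. arXiv:2202.00090.
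\bibitem[Lam and Liu(2022)]{lamliu} Lam, H. and Liu, Z. (2022) Bootstrap in high dimension with low computation. arXiv:2210.10974.
\bibitem[Last et al.(2016)]{lps} Last, G., Peccati, G. and Schulte, M. (2016) Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \textit{Probability Theory and Related Fields}, \textbf{165}, 667--723.
\bibitem[Last and Penrose(2011)]{lp11} Last, G. and Penrose, M. D. (2011) Poisson process Fock space representation, chaos expansion and covariance inequalities. \textit{Probability Theory and Related Fields}, \textbf{150}, 663--690.
\bibitem[Last and Penrose(2018)]{lp18} Last, G. and Penrose, M. D. (2018) \textit{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[Lee(1990)]{lee} Lee, A. J. (1990) \textit{U-Statistics: Theory and Practice}. Marcel Dekker.
\bibitem[Nourdin and Peccati(2009)]{np} Nourdin, I. and Peccati, G. (2009) Stein's method on Wiener chaos. \textit{Probability Theory and Related Fields}, \textbf{145}, 75--118.
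\bibitem[Ohlendorff et al.(2025)]{ohlendorff} Ohlendorff, J. S., Munch, A., S{\o}rensen, K. K. and Gerds, T. A. (2025) Cheap subsampling bootstrap confidence intervals for fast and robust inference. arXiv preprint.
\bibitem[Paul and Kuchibhotla(2026)]{paul} Paul, M. and Kuchibhotla, A. K. (2026) On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.
\bibitem[Politis et al.(1999)]{prw} Politis, D. N., Romano, J. P. and Wolf, M. (1999) \textit{Subsampling}. Springer.
\bibitem[Wu(2000)]{wu} Wu, L. (2000) A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \textit{Probability Theory and Related Fields}, \textbf{118}, 427--438.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:normal}}\label{app:normal}
We usually suppress the index $n$. Limits are taken as $n\to\infty$, and all arguments apply equally along subsequences. The facts (F1)--(F5) are stated in Appendix \ref{app:background}.

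\subsection{Reduction to a Thinned Poisson Process}
A \emph{configuration} is a finite multiset of points of $\mathcal X$, with repeated values treated as different points. We write $\eta+x$ and $\eta-x$ for adding and removing a point. The thinning $\rho\circ\eta$ keeps each point of $\eta$ independently with probability $\rho$. For a function $g$ of configurations, put
$$D_xg(\eta)=g(\eta+x)-g(\eta),\qquad D_x^-g(\eta)=g(\eta)-g(\eta-x)\quad(x\in\eta).$$
Iterated differences are written $D_{xy}$ and $D_{xy}^-$. Sums over $x\neq y$ run over ordered pairs of different points.

Extend the data to an infinite i.i.d.\ sequence, let $N$ be an independent Poisson variable with mean $n$, and let $\eta$ consist of $X_1,\ldots,X_N$. Then $\eta$ is a Poisson process with intensity $\lambda=nP$.

For a configuration $\omega$, define a law $\nu_\omega$ on $\mathbb R$ as follows. Draw an independent copy of $(I_1,\ldots,I_m)$ and keep only its pattern $\Pi$, the partition of $\{1,\ldots,m\}$ into $D$ blocks of equal indices. Fill the blocks with $D$ points drawn without replacement from $\omega$, and evaluate the function $Y_n$ at the resulting resample. If $\omega$ has fewer than $D$ points, output $0$. Let $\nu_\omega$ be the law of the output, and define, for every configuration,
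$$Q_\eta=E[\nu_{\rho\circ\eta}\mid\eta].$$

\begin{lemma}[Poissonization]\label{poisson}
Under Assumption \ref{R}, uniformly over measurable $k:\mathbb R\to[-1,1]$,
$$E\left|\int k\,dQ_\eta-E[k(Y_n)\mid X_1,\ldots,X_n]\right|\to0.$$
\end{lemma}

\begin{proof}
It suffices to prove this for a fixed pattern, uniformly over patterns with $D\leq\rho_0n$. For $l\geq D$, let $U_l$ be the average of $k(Y_n)$ over all ways of filling the blocks with different members of $X_1,\ldots,X_l$. This is a $U$-statistic of order $D$. By the invariance in Assumption \ref{R}, the conditional mean of $k(Y_n)$ given the data and the pattern is $U_n$.

Given its size, $\rho\circ\eta$ is a uniformly chosen subset of $\eta$. That size is Poisson with mean $\rho n$, so it exceeds $\rho_0n$ with probability tending to one. On this event, $D$ points drawn without replacement from $\rho\circ\eta$ form a sample without replacement from $\eta$. It therefore suffices to compare $U_N$ with $U_n$ on $\{N\geq\rho n\}$, an event whose probability also tends to one.

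Put $w_j(l)=\binom Dj/\binom lj$. For $l\geq\rho n$,
$$0\leq w_j(l)-w_j(l+1)=\frac{j\,w_j(l)}{l+1}\leq\frac{j(\rho_0/\rho)^j}{\rho n}\leq\frac Cn,$$
where $C$ depends only on $\rho_0$ and $\rho$. By (F1), $E(U_l-U_n)^2\leq C|l-n|/n$. Since $E|N-n|\leq\sqrt n$, the lemma follows.
\end{proof}

Thinning gives two inequalities that hold at every configuration. First, a given point is discarded with probability $1-\rho$, so
\begin{equation}
(1-\rho)\,Q_{\eta-x}\leq Q_\eta\qquad(x\in\eta).\label{dom}
\end{equation}
Second, put $\theta=\rho/(1-\rho)$. If $g(\eta)=E[h(\rho\circ\eta)\mid\eta]$, then
\begin{equation}
\frac1\theta\sum_{x\in\eta}(D_x^-g)^2+\frac1{2\theta^2}\sum_{x\neq y\in\eta}(D_{xy}^-g)^2\leq\Var\big(h(\rho\circ\eta)\mid\eta\big).\label{bessel}
\end{equation}
Indeed, let $\xi_x$ be the indicator that $x$ is kept, and let $e_x=(\xi_x-\rho)/\sqrt{\rho(1-\rho)}$. Removing $x$ from $\eta$ amounts to inserting the factor $(1-\xi_x)/(1-\rho)=1-\sqrt\theta\,e_x$ in the expectation. Hence $D_x^-g=\sqrt\theta\,E[he_x\mid\eta]$ and $D_{xy}^-g=\theta E[he_xe_y\mid\eta]$, and \eqref{bessel} is Bessel's inequality.

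\subsection{Proof of Proposition \ref{tails}}
Apply a common affine map to $Y_n$ and $Z_n$, so that $R=1$ and $0$ is a median of $Z=Z_n$. Fix an integer $M\geq1$, and write $[y]_M$ for $y$ clipped to $[-M,M]$. Let $\chi$ equal $0$ on $[0,1/3]$, equal $1$ on $[2/3,1]$, and be linear in between. Define
$$v_j(\eta)=Q_\eta((j,\infty)),\qquad g=-M+\sum_{j=-M}^{M-1}\chi(v_j).$$
Let $\mathcal G$ be the event that, for all $j$ in this sum, $v_j\leq2\gamma$ if $j\geq Z+1$ and $v_j\geq1-2\gamma$ if $j<Z-1$. The hypothesis and Lemma \ref{poisson} give $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ we have $|g-[Z]_M|\leq2$.

Since $2\gamma/(1-\rho)=1/3$, inequality \eqref{dom} shows that, on $\mathcal G$, removing a point does not change $\chi(v_j)$ unless $Z-1\leq j<Z+1$. There are at most two such $j$. By \eqref{bessel}, $\sum_x(D_x^-v_j)^2\leq\theta/4$. As $\chi$ is $3$-Lipschitz, with $L=3\sqrt\theta$ we get
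$$\sum_{x\in\eta}(D_x^-g)^2\leq L^2\ \text{ on }\mathcal G,\qquad\sum_{x\in\eta}(D_x^-g)^2\leq M^2L^2\ \text{ always}.$$
By (F3) and (F2), for each real $\tau$,
$$\Ent(e^{\tau g})\leq\tau^2E\Big[e^{\tau g}\sum_{x\in\eta}(D_x^-g)^2e^{|\tau D_x^-g|}\Big]\leq L^2\tau^2e^{L|\tau|}Ee^{\tau g}+o(1).$$

We now use Herbst's argument. Let $g_\infty$ be a subsequential limit in law of the bounded variables $g$. It satisfies the last inequality without the $o(1)$, which says that $\tau^{-1}\log Ee^{\tau g_\infty}$ has derivative at most $L^2e^{L|\tau|}$. Integrating from $0$ gives
$$\log Ee^{\tau(g_\infty-Eg_\infty)}\leq L^2\tau^2e^{L|\tau|}.$$
In particular $\Var g_\infty\leq2L^2$. Both $\mathbb P(g_\infty\leq2)$ and $\mathbb P(g_\infty\geq-2)$ are at least $1/2$, so $|Eg_\infty|\leq2+2L$ by Chebyshev's inequality. It follows that
$$\limsup_nEe^{\tau[Z_n]_M}\leq\exp\left((4+2L)|\tau|+L^2\tau^2e^{L|\tau|}\right).$$
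The right side does not depend on $M$. Taking $\tau=\pm1$ gives tightness, and Fatou's lemma as $M\to\infty$ shows that every limit law is light-tailed.\qed

\subsection{Proof of Proposition \ref{rigid}}
There are four steps. Step 3 identifies an entire function from its growth, as in the decomposition theorem of \citet{cramer}. Step 4 follows the approach to Stein's method of \citet{np} and the second-order Poincar\'e inequalities of \citet{chatterjee} and \citet{lps}. Those inequalities need norm bounds on second derivatives, which we do not have. We control second derivatives only in directions that are independent of part of the sample.
\medskip

\noindent\underline{Step 1: A regular version of $Z$.}
After shifting $Y_n$, we may assume that $F$ has mean zero. Put $\Lambda(\tau)=\int e^{\tau y}F(dy)$, and fix $u_0>0$ with $\Lambda(\pm iu_0)\neq0$. By Proposition \ref{tails}, $F_0$ is light-tailed.

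For every bounded Lipschitz $k$, the hypothesis and Lemma \ref{poisson} give
\begin{equation}
\int k\,dQ_\eta-\int k(Z+y)F(dy)\pto0.\label{transfer}
\end{equation}
Apply this to $k([\,\cdot\,]_M)$, where $k$ ranges over the countable family consisting of $y$, $y^8$, and $e^{\tau y}$ for $\tau\in\mathbb Z\cup\{\pm iu_0\}$. For each such $k$, the integral $\int k([z+y]_M)F(dy)$ converges to $\int k(z+y)F(dy)$ as $M\to\infty$, uniformly for $z$ in compact sets. Also, for fixed $M$, the limit of $E\int[y]_M^8Q_\eta(dy)$ is at most the eighth moment of $F_0*F$.

Let $M_n\to\infty$ slowly enough, and replace each $\nu_\omega$ by its image under $[\,\cdot\,]_{M_n}$. By a diagonal argument, \eqref{transfer} then holds for every $k$ in the family, and $E\int y^8Q_\eta(dy)=O(1)$. The replacement preserves \eqref{dom}. Define
$$f(\eta)=\int y\,Q_\eta(dy),\qquad W(\eta)=\int y^2\,Q_\eta(dy).$$
These functions are bounded for each $n$. They satisfy $f-Z\pto0$, $f^2\leq W$, $EW^4=O(1)$, and
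\begin{equation}
\int e^{\tau y}Q_\eta(dy)-\Lambda(\tau)e^{\tau f(\eta)}\pto0\qquad(\tau\in\mathbb Z\cup\{\pm iu_0\}).\label{mgf}
\end{equation}
By \eqref{bessel},
\begin{equation}
\Gamma^-:=\sum_{x\in\eta}(D_x^-f)^2\leq\theta W,\qquad\sum_{x\neq y\in\eta}(D_{xy}^-f)^2\leq2\theta^2W.\label{grad}
\end{equation}

We also need to bound $\Gamma^+:=\int(D_xf)^2\lambda(dx)$. Apply (F4) to $\zeta_x=(D_xf)^2$ and rewrite the right side with (F2). This gives
$$E(\Gamma^--\Gamma^+)^2\leq E\sum_{x\in\eta}(D_x^-f)^4+E\sum_{x\neq y\in\eta}(D_{xy}^-f)^2\,(2D_x^-f-D_{xy}^-f)^2.$$
By \eqref{grad}, the right side is at most a constant times $EW^2$. Hence
\begin{equation}
E(\Gamma^+)^2=O(1),\qquad E\iint(D_{xy}f)^2\lambda(dx)\lambda(dy)=O(1),\label{add}
\end{equation}
where the second bound comes from (F2) and \eqref{grad}.
\medskip

\noindent\underline{Step 2: No single point matters.}
We show that
\begin{equation}
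E\int(D_xf)^4\lambda(dx)\to0.\label{nojump}
\end{equation}
Fix an integer $\tau\geq1$. Call a configuration $\omega$ \emph{good} if, for both signs,
$$\frac12\leq\frac{\int e^{\pm\tau y}Q_\omega(dy)}{\Lambda(\pm\tau)e^{\pm\tau f(\omega)}}\leq2,$$
and \emph{bad} otherwise. By \eqref{mgf} and the tightness of $f$, $\mathbb P(\eta\text{ is bad})\to0$. If $\eta$ and $\eta-x$ are both good, integrating $e^{\pm\tau y}$ in \eqref{dom} gives
$$|D_x^-f|\leq\epsilon_\tau:=\frac1\tau\log\frac4{1-\rho}.$$
Using (F2) for the terms in which $\eta-x$ is bad, we obtain
$$E\sum_{x\in\eta}(D_x^-f)^2\,1\{|D_x^-f|>\epsilon_\tau\}\leq E\big[(\Gamma^-+\Gamma^+)\,1\{\eta\text{ is bad}\}\big]\to0$$
by \eqref{grad} and \eqref{add}. Since $\tau$ is arbitrary, $\max_{x\in\eta}|D_x^-f|\pto0$. Thus $\sum_x(D_x^-f)^4\pto0$. This sum is at most $\theta^2W^2$, which is uniformly integrable. Its mean therefore tends to zero, and this is \eqref{nojump} by (F2).
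\medskip

\noindent\underline{Step 3: Second derivatives vanish.}
Attach independent uniform times in $[0,1]$ to the points of $\eta$. The result $\tilde\eta$ is a Poisson process with intensity $ds\otimes\lambda$. Let $\mathcal F_s$ be generated by the marked points with time less than $s$. Fix $s<1$, and let $\eta^+$ consist of the points of $\eta$ with time at least $s$. It is a Poisson process with intensity $(1-s)\lambda$, independent of $\mathcal F_s$.

Call a sequence of complex random functions $a(x)$ \emph{$s$-admissible} if each is bounded, is jointly measurable with respect to $\mathcal F_s$ and $x$, and
$$E\Big(\int|a|^2d\lambda\Big)^2=O(1),\qquad E\int|a|^4d\lambda\to0.$$
We claim that, for $s$-admissible $a$ and $b$,
\begin{equation}
E\iint a(x)\,b(y)\,D_{xy}f\;\lambda(dx)\lambda(dy)\to0.\label{hessian}
\end{equation}
The left side is a symmetric bilinear form. By splitting real and imaginary parts into positive and negative parts and polarizing, we may assume $a=b\geq0$. Put $a_x=a(x)$ for $x\in\eta^+$ and $a_x=0$ for the other points of $\eta$, and define
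$$\Xi=\sum_{x\neq y\in\eta}a_xa_yD_{xy}^-f,\qquad\Sigma=\sum_{x\in\eta}a_x^2.$$
By (F2) applied to $\eta^+$ given $\mathcal F_s$, the left side of \eqref{hessian} equals $(1-s)^{-2}E\Xi$. Admissibility gives $E\Sigma^2=O(1)$, and $|\Xi|\leq\theta\,\Sigma\sqrt{2W}$ by \eqref{grad}. So $\Xi$ is bounded in $L^{8/5}$, and it suffices to prove $\Xi\pto0$.

Setting $a=0$ on the event $\{\int a^2d\lambda>C_0\}$ changes $\Xi$ with probability $O(C_0^{-2})$. Next choose $\epsilon_n\to0$ with $\epsilon_n^{-4}E\int a^4d\lambda\to0$. Setting $a(x)=0$ wherever $a(x)>\epsilon_n$ changes $\Xi$ with probability $o(1)$. We may therefore assume
$$\int a^2d\lambda\leq C_0,\qquad0\leq a\leq\epsilon_n<1.$$

For $z\in[0,1]$, obtain $\eta^z$ from $\eta$ by deleting each point $x$ independently with probability $za_x$. Given $\mathcal F_s$, the surviving points of $\eta^+$ form a Poisson process with intensity $(1-za)(1-s)\lambda$. Its density with respect to the law of $\eta^+$ is $\prod_x(1-za(x))\exp(z(1-s)\int a\,d\lambda)$, whose second moment is $\exp(z^2(1-s)\int a^2d\lambda)\leq e^{C_0}$. Hence, for every function $g$ of configurations,
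\begin{equation}
E|g(\eta^z)|\leq e^{C_0/2}\big(E|g(\eta)|^2\big)^{1/2}.\label{contig}
\end{equation}
Define
$$A(z)=E[f(\eta^z)\mid\tilde\eta],\qquad H^\pm(z)=E\Big[\int e^{\pm iu_0y}Q_{\eta^z}(dy)\,\Big|\,\tilde\eta\Big].$$
The Efron--Stein inequality for the deletion indicators gives
$$\Var(f(\eta^z)\mid\tilde\eta)\leq E\Big[\sum_{x\in\eta^z}za_x\big(D_x^-f(\eta^z)\big)^2\,\Big|\,\tilde\eta\Big]\leq\epsilon_n\theta\,E[W(\eta^z)\mid\tilde\eta].$$
By \eqref{contig}, $f(\eta^z)-A(z)\to0$ in $L^2$. For $\tau=\pm iu_0$ the difference in \eqref{mgf} is bounded, so by \eqref{contig} it also tends to zero in mean when evaluated at $\eta^z$. Together these give
\begin{equation}
E\left|H^\pm(z)-\Lambda(\pm iu_0)e^{\pm iu_0A(z)}\right|\to0\qquad\text{for each }z\in[0,1].\label{real}
\end{equation}

We now continue in $z$ to the complex plane. The functions $A$ and $H^\pm$ are polynomials, $A$ has real coefficients, and $A''(0)=\Xi$. Deleting and then thinning keeps $x$ with probability $\pi_x=\rho(1-za_x)$. So each of the three polynomials has the form
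$$\sum_{\omega\subset\eta}h(\omega)\prod_{x\in\omega}\pi_x\prod_{x\in\eta-\omega}(1-\pi_x),$$
with $h(\omega)=\int y\,\nu_\omega(dy)$ for $A$ and $h(\omega)=\int e^{\pm iu_0y}\nu_\omega(dy)$ for $H^\pm$. For complex $z$,
$$\frac{|\pi_x|^2}\rho+\frac{|1-\pi_x|^2}{1-\rho}=1+\theta a_x^2|z|^2,$$
so the Cauchy--Schwarz inequality gives
\begin{equation}
|A(z)|^2\leq W\exp(\theta\Sigma|z|^2).\label{Abound}
\end{equation}
If $|z|\leq(1-\rho)/(2\epsilon_n)$, then $\re\pi_x\geq\rho/2$ and $\re(1-\pi_x)\geq(1-\rho)/2$. The inequality $|w|\leq\re w+(\im w)^2/(2\re w)$, valid for $\re w>0$, yields $|\pi_x|+|1-\pi_x|\leq1+\theta a_x^2(\im z)^2$. Thus
\begin{equation}
|H^\pm(z)|\leq\exp\big(\theta\Sigma(\im z)^2\big)\qquad\text{for }|z|\leq\frac{1-\rho}{2\epsilon_n}.\label{Hbound}
\end{equation}

Suppose that $\mathbb P(|\Xi|>c)\geq c>0$ along a subsequence. Choose $C_1$ with $\mathbb P(W+\Sigma>C_1)\leq c/2$ for all $n$. Sum the absolute differences in \eqref{real} over both signs and over $z=1/j$, $j\geq1$, with weights $2^{-j}$. This sum tends to zero in mean. For each $n$ in the subsequence we can therefore select one outcome of $\tilde\eta$ such that $|\Xi|>c$ and $W+\Sigma\leq C_1$, and such that the sum tends to zero along the selected outcomes.

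By \eqref{Abound}, \eqref{Hbound} and Montel's theorem, the selected polynomials converge locally uniformly, along a further subsequence, to entire functions $A_\infty$ and $H_\infty^\pm$. We have $|A_\infty''(0)|\geq c$. The identities $H_\infty^\pm=\Lambda(\pm iu_0)e^{\pm iu_0A_\infty}$ hold at the points $1/j$, and hence on all of $\mathbb C$. By \eqref{Hbound},
$$u_0\,|\im A_\infty(z)|\leq-\log|\Lambda(iu_0)|+\theta C_1(\im z)^2\qquad(z\in\mathbb C).$$
An entire function whose imaginary part grows at most quadratically is a polynomial of degree at most two. So $A_\infty(z)=\beta_0+\beta_1z+\beta_2z^2$, with real coefficients. The same bound shows that $\im A_\infty(x+i)=\beta_1+2\beta_2x$ is bounded over real $x$. Hence $\beta_2=0$, which contradicts $|A_\infty''(0)|\geq c$. This proves \eqref{hessian}.
\medskip

\noindent\underline{Step 4: Stein's identity.}
Fix $u\in\mathbb R$, and put
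$$V=e^{iuf},\qquad p_s(x)=E[D_xf\mid\mathcal F_s],\qquad q_s(x)=E[D_xV\mid\mathcal F_s],\qquad T_s=\int p_s(x)\,D_xf\;\lambda(dx).$$
Conditional expectations given $\mathcal F_s$ are computed by integrating out the later points, and covariances are bilinear. Since $|D_xV|\leq\min(2,|u||D_xf|)$, Jensen's inequality, \eqref{add} and \eqref{nojump} show that $p_s$ and $q_s$ are $s$-admissible, with bounds that are uniform in $s$.

We have $|D_xV-iuVD_xf|\leq u^2(D_xf)^2/2$, and
$$E\int|p_s(x)|(D_xf)^2\lambda(dx)\leq(E\Gamma^+)^{1/2}\Big(E\int(D_xf)^4\lambda(dx)\Big)^{1/2}\to0.$$
The covariance identity (F5) therefore gives
\begin{equation}
\Cov(V,f)=iu\int_0^1E[VT_s]\,ds+o(1),\qquad\Var f=\int_0^1ET_s\,ds.\label{stein}
\end{equation}
We show that $\int_0^1\Cov(V,T_s)\,ds\to0$. A second use of (F5) gives
$$\Cov(V,T_s)=\int_0^1J(r,s)\,dr,\qquad J(r,s)=E\int q_r(y)\,D_{(r,y)}T_s\;\lambda(dy),$$
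where $D_{(r,y)}$ adds the point $y$ with time $r$. Define
$$J_0(r,s)=E\iint p_s(x)\,q_r(y)\,D_{xy}f\;\lambda(dx)\lambda(dy).$$
For $r,s<1$, both $p_s$ and $q_r$ are $\max(r,s)$-admissible, so $J_0(r,s)\to0$ by \eqref{hessian}. By the Cauchy--Schwarz inequality and \eqref{add}, $J_0$ is bounded uniformly in $r$, $s$ and $n$.

If $r>s$, the added point does not affect $p_s$, and $J=J_0$. If $r<s$, it changes $p_s(x)$ by $\ell(x,y)=E[D_{xy}f\mid\mathcal F_s]$, so
$$D_{(r,y)}T_s=\int\big(p_s(x)D_{xy}f+\ell(x,y)D_xf+\ell(x,y)D_{xy}f\big)\lambda(dx).$$
Conditioning on $\mathcal F_s$ gives $J=2J_0+J_1$, where $J_1=E\iint q_r(y)\ell(x,y)^2\lambda(dx)\lambda(dy)$. By Jensen's inequality,
$$|J_1|\leq E\iint|q_r(y)|\,(D_{xy}f)^2\lambda(dx)\lambda(dy),$$
which is uniformly bounded because $|q_r|\leq2$. Fix $\epsilon>0$. The part of this integral where $|q_r(y)|\leq\epsilon$ is $O(\epsilon)$ by \eqref{add}. By (F2) for $\eta^+$ and \eqref{grad}, the remaining part is at most
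$$\frac{4\theta^2}{(1-s)^2}\,E\big[W\,1\{|q_r(y)|>\epsilon\text{ for some }y\in\eta^+\}\big].$$
The event has probability at most $\epsilon^{-4}E\int|q_r|^4d\lambda\to0$, and $W$ is bounded in $L^4$. Hence $J_1\to0$.

Dominated convergence now gives $\int_0^1\Cov(V,T_s)\,ds\to0$, and \eqref{stein} becomes
$$E\big[(f-Ef)e^{iuf}\big]=iu\,\Var(f)\,Ee^{iuf}+o(1).$$
We have $f\Rightarrow F_0$ and $Ef^8=O(1)$. If $F_0$ has mean $\mu$, variance $\sigma^2$ and characteristic function $\varphi$, it follows that $\varphi'(u)=(i\mu-\sigma^2u)\varphi(u)$ for all $u$. Therefore $F_0=N(\mu,\sigma^2)$ with $\sigma\geq0$.\qed

\section{Proof of Proposition \ref{bias}}\label{app:bias}
Put $p=1/(B+1)$ and $v=t^2/(B+t^2)$. Then $1-c_{B,t}(\delta)$ is the probability that $(N_0+\delta)^2/\sum_{b=0}^B(N_b+\delta)^2$ exceeds $v$. The Poisson mixture representation of noncentral $\chi^2$ laws gives
$$1-c_{B,t}(\delta)=EP_J,\qquad J\sim\mathrm{Poisson}\big((B+1)\delta^2/2\big),$$
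where
$$P_j=\sum_{i=0}^j\binom jip^i(1-p)^{j-i}\,\bar I\Big(i+\frac12,\;j-i+\frac B2\Big)$$
and $\bar I(a,b)$ is the probability that a $\mathrm{Beta}(a,b)$ variable exceeds $v$. We determine the sign of $P_{j+1}-P_j$.

With $g=v^a(1-v)^b\,\Gamma(a+b)/(\Gamma(a)\Gamma(b))$, integration by parts gives $\bar I(a+1,b)=\bar I(a,b)+g/a$ and $\bar I(a,b+1)=\bar I(a,b)-g/b$. For $a=i+1/2$ and $b=j-i+B/2$, we have $p/a-(1-p)/b=(pj-i)/(ab)$. Hence $P_{j+1}-P_j$ is a positive multiple of $pj-M$, where $M$ is the mean of the law
$$\pi(i)\propto\binom ji\frac{w^i}{\Gamma(i+3/2)\,\Gamma(j-i+B/2+1)}\quad(0\leq i\leq j),\qquad w=\frac{t^2}{B^2}.$$
In particular $P_1=P_0$. Let $j\geq1$. The law $\pi$ satisfies
\begin{equation}
(i+1)\pi(i+1)=(j-i)\,\pi(i)\,r(i),\qquad r(i)=w\,\frac{j-i+B/2}{i+3/2}.\label{rec}
\end{equation}
Let $s^2$ be its variance and put $M'=j-M$. Both $M$ and $M'$ are positive. Multiplying \eqref{rec} by $i+3/2$ and summing over $i$ gives
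\begin{equation}
M\Big(M+\frac12\Big)+(1-w)s^2=wM'\Big(M'+\frac B2\Big).\label{moment}
\end{equation}
Since $r$ is decreasing, the law proportional to $(j-i)\pi(i)r(i)$ has mean at most that of the law proportional to $(j-i)\pi(i)$. By \eqref{rec}, this says that $(s^2+M^2-M)/M\leq(MM'-s^2)/M'$, that is, $s^2\leq MM'/j$.

Assume $t^2\geq3B/(B+2)$, so that $t^2\geq1$. Suppose, for a contradiction, that $M<x:=pj$. Then $M'>Bx$. If $w\geq1$, \eqref{moment} gives $x(x+1/2)>t^2x(x+1/2)$, which is impossible. If $w<1$, multiply \eqref{moment} by $B/M'$ and use the bound on $s^2$ to get
$$t^2\Big(x+\frac12\Big)<x+\frac12+(1-w)Bp.$$
As $x\geq p$ and $t^2\geq1$, this implies $(t^2-1)(B+3)/2<B-t^2/B$. That inequality is equivalent to $t^2<3B/(B+2)$, a contradiction. Hence $P_{j+1}\leq P_j$ for all $j$. The derivative of $EP_J$ with respect to the Poisson mean is $E(P_{J+1}-P_J)$, so $c_{B,t}$ is nondecreasing on $[0,\infty)$.

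For $j=1$ we have $\pi(1)/\pi(0)=t^2(B+2)/(3B^2)$, while $p/(1-p)=1/B$. So $P_2-P_1$ has the sign of $3B/(B+2)-t^2$. If this sign is negative, the derivative is negative for $\delta>0$, which gives strict monotonicity. If it is positive, then
$$c_{B,t}(0)-c_{B,t}(\delta)=\frac{(B+1)^2\delta^4}8\,(P_2-P_0)+O(\delta^6)$$
is positive for small $\delta>0$.\qed

\section{Technical Background}\label{app:background}
\noindent\textbf{(F1) $U$-statistics} \citep{lee}. Let $U_l$, $l\geq D$, be the $U$-statistics of a fixed square-integrable kernel of order $D$, computed from the first $l$ terms of an i.i.d.\ sequence. They form a reverse martingale, so $E(U_l-U_n)^2=|\Var U_l-\Var U_n|$. Moreover, $\Var U_l=\sum_{j=1}^Dc_j\binom Dj/\binom lj$, where the $c_j\geq0$ do not depend on $l$ and sum to $\Var U_D$.
\medskip

In the remaining statements, $\eta$ is a Poisson process with finite intensity $\lambda$, and all functions are bounded and measurable.
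\medskip

\noindent\textbf{(F2) Mecke formulas} \citep[Chapter 4]{lp18}.
\begin{align*}
E\sum_{x\in\eta}g(x,\eta)&=E\int g(x,\eta+x)\,\lambda(dx),\\
E\sum_{x\neq y\in\eta}g(x,y,\eta)&=E\iint g(x,y,\eta+x+y)\,\lambda(dx)\lambda(dy).
\end{align*}

\noindent\textbf{(F3) Modified logarithmic Sobolev inequality} \citep{wu}. For real $g=g(\eta)$,
$$\Ent(e^g):=E[ge^g]-Ee^g\log Ee^g\leq E\int D_xg\;D_xe^g\;\lambda(dx).$$

\noindent\textbf{(F4) Second moment of the Kabanov--Skorohod integral} (see \citealp[Section 2]{lps}). For real $\zeta_x(\eta)$,
$$E\Big(\sum_{x\in\eta}\zeta_x(\eta-x)-\int\zeta_x(\eta)\,\lambda(dx)\Big)^2\leq E\int\zeta_x^2\,\lambda(dx)+E\iint(D_y\zeta_x)^2\,\lambda(dx)\lambda(dy).$$

\noindent\textbf{(F5) Covariance identity} \citep{lp11}. Let $\tilde\eta$ be a Poisson process on $[0,1]\times\mathcal X$ with intensity $ds\otimes\lambda$, and let $\mathcal F_s$ be generated by its restriction to $[0,s)\times\mathcal X$. For functions $g$ and $h$ of $\tilde\eta$,
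$$\Cov(g,h)=\int_0^1E\int E[D_{(s,x)}g\mid\mathcal F_s]\;E[D_{(s,x)}h\mid\mathcal F_s]\;\lambda(dx)\,ds.$$

\end{document}
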